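\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\Yb}{\bm{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mb}{\bar m}

\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Spike-and-Slab Group Lassos with the Optimal Posterior Contraction Radius for Groups of Arbitrary Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

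\begin{abstract}
We determine the best radius, including the leading constant, at which a posterior distribution can contract in sparse linear regression with grouped covariates and a nearly isometric design. The groups may have arbitrary and unequal sizes, the coefficients are unbounded, and the sparsity and error variance are unknown. Suppose that at most $s$ groups are active and that the group sizes are $m_1\ge m_2\ge\cdots$. In units of the error variance, the optimal squared radius for prediction is $\sum_{g\le s}\max(2m_g,\rho)$, where $\rho$ is an explicit chi-square threshold. A recalibrated spike-and-slab group lasso (SSGL) attains this radius, and no prior whose posterior is consistent for the variance does better. The mean of the same posterior attains the exact minimax value $\sum_{g\le s}\max(m_g,\rho)$ for point estimation. For designs with bounded sparse eigenvalues, we obtain the minimax rate without the restrictions on group size and signal size in the theorem of Bai, Moran, Antonelli, Chen and Boland, together with a faster rate for the variance. The rate result extends to sparse additive models.
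\end{abstract}

\section{Introduction}

\subsection{Regression with Groups of Covariates}

Covariates often enter a regression in blocks, such as the indicators that code a factor, the markers in a gene, or the basis functions of a smooth effect. These blocks can be large, and their sizes can differ widely. We study the model
\begin{equation}\label{model}
\Yb=\sum_{g=1}^G\Xb_g\bb_{0g}+\sigma_0\bm\varepsilon,\qquad \bm\varepsilon\sim\N_n(\bm 0,\bm I_n),
\end{equation}
where $\Xb_g$ is a fixed $n\times m_g$ matrix. The groups are numbered so that $m_1\ge\dots\ge m_G$, and $p=\sum_g m_g$. We assume that $\bb_0$ lies in the set $\mathcal B_s$ of vectors with at most $s$ nonzero groups, and we put
\begin{equation}\label{MR}
M=m_1+\dots+m_s,\qquad R=M+s\log(eG/s).
\end{equation}
The two terms of $R$ are the costs of estimating the active groups and of locating them. For equal group sizes, $\sigma_0^2R/n$ is the familiar minimax rate under squared error \cite{Lounici}. We ask how small a ball around the truth can hold nearly all of the posterior mass, uniformly over $\mathcal B_s$.

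\subsection{The Spike-and-Slab Group Lasso}

Bai, Moran, Antonelli, Chen and Boland \cite{Bai} combined the group lasso \cite{YuanLin} with the spike-and-slab lasso \cite{RG}. Their \emph{spike-and-slab group lasso} (SSGL) is built from the density
\[
\bm\Psi(\bb_g\mid\lambda)=\frac{\lambda^{m_g}}{m_g!\,V_{m_g}}\exp(-\lambda\norm{\bb_g}),
\]
where $V_m$ is the volume of the unit ball of $\Rb^m$. Each group is drawn from a slab $\bm\Psi(\cdot\mid\lambda_1)$ with probability $\theta$, and from a spike $\bm\Psi(\cdot\mid\lambda_0)$ otherwise. Their main result \cite[Theorem 2]{Bai} uses the calibration
\begin{equation}\label{oldprior}
\theta\sim\mathrm{Beta}(1,G^c),\ c>2,\qquad \lambda_0=\frac{1-\theta}{\theta},\qquad \lambda_1\asymp\frac1n,\qquad \sigma^2\sim\mathcal{IG}(c_0,d_0).
\end{equation}
It gives the contraction rate $\sqrt{s\log G/n}$ for $\bb$, $\Xb\bb/\sqrt n$ and $\sigma^2$. Besides a sparse eigenvalue condition, it requires $m_1=O(\log G/\log n)$, $\norm{\bb_0}_\infty=O(\log G)$, and a polynomial bound on the largest eigenvalue of $\Xb^T\Xb$.

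Several other papers treat Bayesian group selection. With unknown variance, Ning, Jeong and Ghosal \cite{Ning} and Lin, Ge and Liu \cite{Lin} obtain the squared rate $s\max(\log G,m_1\log n)/n$. Extensions to exponential families \cite{BaiGLM} and a further variational analysis \cite{Komodromos} also restrict the group sizes. Gao, van der Vaart and Zhou \cite{Gao} reach the order $R$ in row-sparse multivariate regression, with unbounded signals and, for prediction, any design. Their groups have equal sizes, their prior depends on the design, and their likelihood has a fixed variance. None of these results identifies the leading constant.

Exact constants are classical for point estimation with groups of size one, where the answer is $2s\log(G/s)$ \cite{Donoho,SuCandes}. Group SLOPE is exactly minimax for the vector of group norms when the groups are orthogonal and of bounded size \cite{Brzyski}. Lower bounds on contraction that hold for every prior appear in \cite{Hoffmann,Gerchinovitz}, at the level of rates.

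This paper makes the following contributions.
\begin{enumerate}
\item We recalibrate the SSGL so that it contracts at rate $\sqrt{R/n}$ over all of $\mathcal B_s$, for arbitrary group sizes. The variance is learned at the faster rate $n^{-1/2}+R/n$. We also prove that \eqref{oldprior} can miss the rate $\sqrt{R/n}$, so some recalibration is needed.
\item For nearly isometric designs, we find the exact worst-case radius of this posterior and the exact worst-case error of its mean.
\item We prove that the mean is optimal among all estimators, and that the prediction radius is optimal among all posteriors that learn the variance. The two optima can differ by any factor between one and two. For groups of common size $m$, they agree exactly when $m\le 2\log(G/s)/(2-\log3)$.
\end{enumerate}

Section \ref{sec:prior} defines the prior, and Section \ref{sec:radius} defines the two optimal radii. Section \ref{sec:theory} states the theorems, and Section \ref{sec:discussion} discusses their limits. The theorems are proved in Appendix \ref{app}.

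\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm and $x_+=\max(x,0)$. For $S\subset\{1,\dots,G\}$, the matrix $\Xb_S$ collects the groups in $S$, and
\[
m_S=\sum_{g\in S}m_g,\qquad c(S)=m_S+|S|\log(eG/|S|),\qquad c(\emptyset)=0.
\]
The function $c$ is increasing and subadditive, and $c(S)\le R$ if $|S|\le s$. Limits are taken as $n\to\infty$, with $G$, $s$ and the group sizes depending on $n$. The symbols $\Prob_0$ and $\E_0$ refer to \eqref{model}. The true $\sigma_0$ ranges over a fixed compact subset of $(0,\infty)$, which the prior does not use.

\section{A Recalibrated Spike-and-Slab Group Lasso}\label{sec:prior}

Fix $\eta\in(0,1]$, and let $G_g=\#\{j:m_j\ge m_g\}$ be the number of groups at least as large as group $g$. Define
\begin{equation}\label{weights}
\theta_g(k)=\frac\eta4\,e^{-\eta m_g}\Big(\frac{k}{eG}\Big)^{\eta}\min\Big(1,\frac{k}{G_g}\Big),\qquad w(S)=\prod_{g\in S}\theta_g(|S|).
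\end{equation}
With $S$ denoting the set of groups drawn from the slab, our prior is
\begin{equation}\label{prior}
\begin{aligned}
&\pi(S)\propto w(S),\qquad \sigma^2\sim\mathcal{IG}(c_0,d_0),\\
&\bb_g\sim\bm\Psi(\cdot\mid\lambda_0)\ \text{ for } g\notin S,\qquad \lambda_0\ge pn^3,\\
&\bb_g\sim\bm\Psi(\cdot\mid\lambda_{1g})\ \text{ for } g\in S,\qquad \lambda_{1g}\sim\text{exponential with mean }\sqrt n.
\end{aligned}
\end{equation}
The groups are independent given $S$, the variance is independent of everything else, and $c_0,d_0>0$ are fixed. The prior is proper and continuous, and it does not depend on the entries of $\Xb$, on $s$ or on $\sigma_0$.

Apart from fixing $\lambda_0$, we have changed \eqref{oldprior} in two ways. First, every active group learns its own slab parameter. The marginal slab is then a multivariate form of the generalized double Pareto density \cite{Armagan}. Second, the beta-Bernoulli law of $S$ is replaced by a complexity prior, in the spirit of \cite{CvdV,Gao}. Its main factor $\min(1,k/G_g)$ makes a group compete only with groups that are at least as large. The other factors add the small penalty $\eta c(S)+|S|\log(4/\eta)$.

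\section{Characterization of the Optimal Radius}\label{sec:radius}

For $r\ge0$, let
\[
I_m(r)=\tfrac12\{r-m\log(1+r/m)\}.
\]
This is the exponent in the Chernoff bound $\Prob(\chi^2_m\ge m+r)\le e^{-I_m(r)}$, which is also used to calibrate block thresholding \cite{Cai}. It is decreasing in $m$, and it is convex and strictly increasing in $r$. Moreover,
\begin{equation}\label{Ifacts}
I_m(0)=0,\qquad I_m(r)\le r/2,\qquad I_m'(r)\ge1/4\ \text{ for } r\ge m.
\end{equation}

\begin{definition}
The critical energy $\rho$ and the squared radii $R_1$, $R_2$ are
\begin{equation}\label{radii}
\rho=\max_{s<g\le G}I_{m_g}^{-1}\big(\log(g/s)\big),\qquad R_j=\sum_{g=1}^s\max(jm_g,\rho),\quad j=1,2.
\end{equation}
\end{definition}

Informally, a signal with $n\norm{\bb_{0g}}^2/\sigma_0^2<\rho$ can be hidden among the null groups, and then all of its energy is lost. A group that is found costs at most $m_g$ for a point estimate, and at most another $m_g$ for the spread of the posterior.

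\begin{lemma}\label{lem:rho}
We have $2\log(G/s)\le\rho\le M/s+4\log(G/s)$ and $\frac23(R-s)\le R_1\le R_2\le4R$.
\end{lemma}
\begin{proof}
Take $g=G$ and use $I_m(r)\le r/2$ for the lower bound on $\rho$. For the upper bound, use $I_m(r)\ge(r-m)/4$ and $m_g\le M/s$ for $g>s$. The rest follows from $\max(M,s\rho)\le R_1\le R_2\le2M+s\rho$.
\end{proof}

If all groups have size $m$, then $\rho$ solves $\rho-m\log(1+\rho/m)=2L$ with $L=\log(G/s)$. Table \ref{tab} shows the three resulting regimes. When $m=o(L)$, we recover the classical value $\rho\sim2L$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Common group size & $R_1/s$ & $R_2/s$\\
\midrule
$m\le 2L/(2-\log3)\approx2.22L$ & $\rho$ & $\rho$\\
between the two thresholds & $\rho$ & $2m$\\
$m\ge 2L/(1-\log2)\approx6.52L$ & $m$ & $2m$\\
\bottomrule
\end{tabular}
\caption{The optimal squared radii for estimators ($R_1$) and for posteriors ($R_2$).}\label{tab}
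\end{table}

With unequal sizes, a vanishing fraction of the groups can determine $\rho$. Suppose that $s$ is fixed, that about $\sqrt G$ groups have size about $\log G$, and that the others are singletons. Then $\rho\approx2.15\log G$. Treating all groups as singletons would give $2\log G$, and treating all of them as large would give about $3.51\log G$.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Grouped Linear Regression}

We use the following assumptions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $s\ge1$, $G/s\to\infty$, $\log n=O(\log G)$ and $R=o(n)$.
\item\label{C2} There are constants $0<\nu_1\le\nu_2<\infty$ and a sequence $K_n\to\infty$ such that the eigenvalues of $\Xb_S^T\Xb_S/n$ lie in $[\nu_1,\nu_2]$ whenever $m_S\le K_nM$.
\item\label{C3} The eigenvalue bounds in \ref{C2} hold with $\nu_1=1-\delta_n$ and $\nu_2=1+\delta_n$, where $\delta_n\to0$.
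\end{enumerate}

Assumptions (A1)--(A4) of \cite{Bai} imply \ref{C1} and \ref{C2}. Indeed, their (A4) gives $\operatorname{tr}(\Xb^T\Xb)\ge\nu_1np$. Since the rank is at most $n$,
\begin{equation}\label{trace}
\lambda_{\max}(\Xb^T\Xb)\ge\nu_1p.
\end{equation}
Their (A3) therefore forces $p$ to be polynomial in $n$, and their (A1) then forces $m_1=O(1)$. For bounded group sizes the implication is immediate. In contrast, \ref{C1} and \ref{C2} allow $G$ to be nearly exponential in $n$ and $m_1$ to be nearly proportional to $n$.

Assumption \ref{C3} is used only for exact constants. It holds with probability tending to one when $\Xb$ has independent $\N(0,1)$ entries and $M\log G=o(n)$. For equal group sizes, \ref{C1} alone is enough. Both claims follow from a union bound, because the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}.

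We treat estimation and prediction together through the loss
\[
\mathcal L(\bb)=\sigma_0^{-2}\max\big\{n\norm{\bb-\bb_0}^2,\ \norm{\Xb\bb-\Xb\bb_0}^2\big\}.
\]

\subsubsection{Contraction Rates and Dimensionality}

\begin{theorem}[contraction rates]\label{thm:rate}
Assume \ref{C1} and \ref{C2}, and use the prior \eqref{prior}. Let $K\ge1$ and $1\le x_n=o(n)$. There is a constant $C$ such that, for all large $n$ and all $\bb_0\in\mathcal B_s$,
\begin{align}
\E_0\Pi\big(\mathcal L(\bb)>CR\ \text{ or }\ m_S>CM\mid\Yb\big)&\le3e^{-KR},\label{rate}\\
\E_0\Pi\big(|\sigma^2/\sigma_0^2-1|>CR/n+3\sqrt{x_n/n}\mid\Yb\big)&\le3e^{-KR}+2e^{-x_n}.\label{varrate}
\end{align}
\end{theorem}

\begin{remark}
Under the assumptions of \cite{Bai}, take $K$ large and $x_n=\frac32s\log G$. Both bounds are then summable in $n$, so the three almost sure conclusions of their Theorem 2 hold for \eqref{prior}. Theorem \ref{thm:rate} also replaces $\log G$ by $\log(eG/s)$. Letting $x_n\to\infty$ slowly gives the variance rate $n^{-1/2}+R/n$, which is $o(\sqrt{R/n})$.
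\end{remark}

\subsubsection{Exact Constants}

Our main theorem identifies the constant in \eqref{rate}. Let $\widehat\bb$ be the posterior mean. The proof shows that it exists with probability tending to one, and we set it to zero otherwise.

\begin{theorem}[exact radius]\label{thm:sharp}
Assume \ref{C1} and \ref{C3}, and use the prior \eqref{prior}. Then
\begin{align}
\sup_{\bb_0\in\mathcal B_s}\E_0\Pi\big(\mathcal L(\bb)>(1+15\eta)R_2\mid\Yb\big)&\to0,\label{sharppost}\\
\sup_{\bb_0\in\mathcal B_s}\Prob_0\big(\mathcal L(\widehat\bb)>(1+15\eta)R_1\big)&\to0.\label{sharpmean}
\end{align}
The convergence is uniform over the compact set of values of $\sigma_0$.
\end{theorem}

\begin{remark}\label{rem:diag}
If \ref{C1} and \ref{C3} hold for a sequence $\bar s$, they hold for every sequence $1\le s\le\bar s$. The convergence is therefore uniform in $s\le\bar s$ for each fixed $\eta$. A diagonal argument gives a sequence $\eta_n\to0$ for which \eqref{sharppost} and \eqref{sharpmean} still hold. Thus one sequence of priors attains both $(1+o(1))R_2$ and $(1+o(1))R_1$, adaptively in $s\le\bar s$ and in $\sigma_0$.
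\end{remark}

\subsubsection{Lower Bounds}

Neither constant can be lowered. In the next theorem, the estimators and priors may depend on $\Xb$, $s$ and $\sigma_0$.

\begin{theorem}[optimality]\label{thm:lower}
Assume \ref{C1} and \ref{C3}, and fix $\alpha\in(0,1/4)$.
\begin{enumerate}[label=(\alph*)]
\item Every sequence of estimators $\widetilde\bb$ satisfies
\[
\sup_{\bb_0\in\mathcal B_s}\Prob_0\big(\norm{\Xb\widetilde\bb-\Xb\bb_0}^2\ge(1-4\alpha)\sigma_0^2R_1\big)\to1.
\]
The same holds with $n\norm{\widetilde\bb-\bb_0}^2$ in place of the prediction error.
\item Every sequence of proper priors $\Pi_n$ on $(\bb,\sigma^2)$ satisfies
\[
\liminf_{n\to\infty}\sup_{\bb_0\in\mathcal B_s}\E_0\Pi_n\Big(\norm{\Xb\bb-\Xb\bb_0}^2\ge(1-4\alpha)\sigma_0^2R_2\ \text{ or }\ \Big|\frac{\sigma^2}{\sigma_0^2}-1\Big|>\alpha\ \Big|\ \Yb\Big)\ge\frac12.
\]
\end{enumerate}
\end{theorem}

By part (b), a posterior that is uniformly consistent for $\sigma^2$ cannot contract in prediction loss at a smaller radius than the one in Remark \ref{rem:diag}. This includes all posteriors computed with the true variance. Such a posterior can therefore contract at the exact minimax radius if and only if $R_2/R_1\to1$.

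\begin{remark}
It is well known that a posterior draw has twice the risk of the posterior mean when the truth is drawn from the prior. That identity does not give (b), because $\Pi_n$ need not resemble a least favorable prior. We use instead Lemma \ref{lem:spread}, which bounds from below the distance between the data and a posterior draw, for every prior.
\end{remark}

The last result of this subsection explains why we changed the hyperparameters.

\begin{proposition}\label{prop:old}
Let all groups have size $m$, and put $\omega=m\log n+\log G$. Assume \ref{C2}, $G\ge n$, $sm\to\infty$ and $s\omega=o(n)$. Under the calibration \eqref{oldprior}, there are $\bb_0\in\mathcal B_s$ for which
\[
\E_0\Pi\big(n\norm{\bb-\bb_0}^2\le\sigma_0^2s\omega/(40\nu_2)\mid\Yb\big)\to0.
\]
\end{proposition}

Here $s\omega/R\to\infty$ whenever $\log G=o(m\log n)$ or $\log(eG/s)=o(\log G)$.

\subsection{Sparse Generalized Additive Models}

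Now let $y_i=f_0(\Xb_i)+\sigma_0\varepsilon_i$, where $f_0(\Xb_i)=\sum_{g=1}^Gf_{0g}(X_{ig})$ has at most $s$ nonzero components, each of smoothness $\kappa$. As in \cite{Bai}, expand every component in $d\asymp n^{1/(2\kappa+1)}$ basis functions, and let $\widetilde\Xb$ be the resulting grouped design. Then $\Yb=\widetilde\Xb\bb_0+\bm\delta+\sigma_0\bm\varepsilon$, where $\bb_0\in\mathcal B_s$ and $\bm\delta$ is the truncation bias. Let $f$ be the additive function with coefficients $\bb$, and let $\norm\cdot_n$ be the empirical $L_2$ norm.

\begin{theorem}[additive models]\label{thm:gam}
Suppose that \ref{C1} and \ref{C2} hold for $\widetilde\Xb$, and that $\norm{\bm\delta}^2=O(snd^{-2\kappa})$. Under the prior \eqref{prior}, there is a constant $C$ such that
\[
\E_{f_0}\Pi\Big(\norm{f-f_0}_n^2>C\Big\{\frac{s\log(eG/s)}{n}+sn^{-2\kappa/(2\kappa+1)}\Big\}\ \Big|\ \Yb\Big)\to0.
\]
\end{theorem}

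This rate matches the minimax lower bound of \cite{Raskutti}, including the argument of the logarithm. The bias condition is (B6) of \cite{Bai}. We do not need their condition (B3), which asks that $\lambda_{\max}(\widetilde\Xb^T\widetilde\Xb)=O(n)$. By \eqref{trace}, that condition is incompatible with a lower sparse eigenvalue bound when $Gd/n\to\infty$.

\section{Discussion}\label{sec:discussion}

We have shown that a recalibrated SSGL is optimal in two senses at once. Its mean has the smallest possible worst-case error, and its posterior has the smallest possible worst-case prediction radius. For small groups the worst case consists of hidden signals, and the two quantities agree. For large groups the spread of the posterior matters at first order, whatever the prior.

Some questions remain. Our exact constants require \ref{C3}, and under \ref{C2} we prove only rates. The bounds hold in probability, and we have not shown convergence of the expected loss. Theorem \ref{thm:lower}(b) concerns prediction loss, and we make no claim about the $\ell_2$ radius of arbitrary posteriors. Finally, we have studied neither the posterior mode nor the cost of computation under \eqref{prior}.

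\appendix
\section{Proofs of Main Results}\label{app}

Except in the proof of Proposition \ref{prop:old}, we divide $\Yb$ and $\sigma$ by $\sigma_0$ and put $A=\Xb/\sqrt n$ and $v=\sqrt n\bb/\sigma_0$. The model becomes $Y=Av_0+\varepsilon$ with unit variance. The slab parameters are now exponential with rate $b=1/\sigma_0$, the spike parameter is at least $\sigma_0pn^{5/2}$, and $\sigma^2\sim\mathcal{IG}(c_0,d_0/\sigma_0^2)$.

Fix a set $S_0$ of exactly $s$ groups that contains the support of $v_0$. Let $v_T$ be $v$ with the groups outside $T$ set to zero, and let $P_T$ be the projection onto the range of $A_T$. Put
\[
h=v_S-v_0,\qquad \zeta=v_{S^c},\qquad |\zeta|=\sum_g\norm{\zeta_g},\qquad \Gamma=1+\norm{Ah}/\sqrt R,
\]
so that $v-v_0=h+\zeta$. Throughout, $n$ is large. Constants $C$ may depend on $\eta,K,\nu_1,\nu_2,c_0,d_0$ and the range of $\sigma_0$. All constants and remainder terms are uniform in $v_0$ and $\sigma_0$. By \ref{C1},
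\[
\log n=O(R),\qquad s=o(R),\qquad \sqrt{sM}\le R/\sqrt{\log(eG/s)}=o(R).
\]

\subsection{Preliminary Lemmas}

We first record some facts about the spike, the slab and the noise. Given $S$, the variable $|\zeta|$ has a gamma distribution with shape at most $p$ and rate at least $\sigma_0pn^{5/2}$. Also, \ref{C2} applies to every single group. Hence
\begin{equation}\label{spike}
\E\big(e^{n^2|\zeta|}\mid S\big)\le2,\qquad \Pi\big(|\zeta|\le n^{-1/2}\mid S\big)\ge\tfrac12,\qquad \norm{A\zeta}\le\sqrt{\nu_2}\,|\zeta|.
\end{equation}

Integrating out $\lambda_{1g}$ gives the slab density $\gamma_m(x)=bV_m^{-1}(b+\norm x)^{-(m+1)}$. We write $\gamma_S$ for the product of these densities over $g\in S$. Put
\[
\mb_g=m_g+1,\qquad \mb_T=\sum_{g\in T}\mb_g,\qquad u_g(v)=\max\Big(1,\frac{\norm{v_g}}{\sqrt{\mb_g}}\Big),\qquad W=\prod_{g\in S_0}u_g(v_0)^{-\mb_g}.
\]
We have $V_kr^k\le e^{\pi r^2}$ for all $r>0$, because $\int e^{-\pi\norm x^2}dx=1$. We also have $V_k(k+1)^{k/2}\ge1$, because the ball of radius $\sqrt{k+1}$ contains a unit cube. It follows that
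\begin{equation}\label{slab}
\gamma_{m_g}(v_g)\ge e^{-C\mb_g}u_g(v)^{-\mb_g},\qquad\text{and}\qquad \gamma_{m_g}(v_g)\le b\,u_g(v)^{-\mb_g}\ \text{ if } u_g(v)>1.
\end{equation}

The density $\bm\Psi(\cdot\mid\lambda)$ on $\Rb^m$ is the mixture of $\N(0,\tau I_m)$ over $\tau\sim\chi^2_{m+1}/\lambda^2$ \cite{Kyung}. So $\gamma_m$ is the mixture over the law $H_m$ of $\chi^2_{m+1}/\lambda^2$, where $\lambda$ is an independent exponential variable with rate $b$. We write $\tau_g$ for the latent scale of a group $g\in S$.

For $x=o(n)$, let $\mathcal E_x$ be the set of $\varepsilon\in\Rb^n$ such that
\[
n/2\le\norm\varepsilon^2\le2n\qquad\text{and}\qquad \norm{P_T\varepsilon}^2\le6c(T)+3x\ \text{ for all }T.
\]
By \cite[Lemma 1]{LM}, $\Prob(\chi^2_k\ge2k+3y)\le e^{-y}$. Apply this with $y=x+2|T|\log(eG/|T|)$, and sum over $T$ using $\binom Gk\le(eG/k)^k$. The condition on $\norm\varepsilon^2$ fails with probability exponentially small in $n$. Therefore
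\begin{equation}\label{noise}
\Prob_0(\mathcal E_x^c)\le2e^{-x}.
\end{equation}

\begin{lemma}\label{lem:weights}
The weights \eqref{weights} have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sum_Sw(S)e^{\eta c(S)/2}\le2$, $\pi(S)\le w(S)$, and $\pi(S_0)\ge e^{-CR}$.
\item If $U\subset S_0$ and $T\subset S_0^c$, then
\[
w(U)\ge e^{-s}\prod_{g\in U}\theta_g(s),\qquad w(U\cup T)\le e^{2s}(1+|T|/s)^{2s}\,w(T)\prod_{g\in U}\theta_g(s).
\]
\item For fixed $K'\ge1$, the bound $c(S)\le K'R$ implies $m_S\le(3K'+1)M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $L_k=\log(eG/k)$. Since $G_g\ge g$, we have $\sum_g\min(1,k/G_g)\le kL_k$. The sets of size $k$ therefore contribute at most
\[
(\eta/4)^ke^{-\eta kL_k/2}\,\frac{(kL_k)^k}{k!}\le\Big(\frac{e\eta}{4}L_ke^{-\eta L_k/2}\Big)^k\le2^{-k}
\]
to the sum. As $w(\emptyset)=1$, the normalizing constant of $\pi$ lies in $[1,2]$. Finally, $w(S_0)\ge(\eta/4)^se^{-\eta R}(s/G)^s$.

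(ii) For $k\ge k'$ we have $1\le\theta_g(k)/\theta_g(k')\le(k/k')^2$. Combine this with $(|U|/s)^{2|U|}\ge e^{-s}$, $|U\cup T|\le s+|T|$, and $(1+s/|T|)^{2|T|}\le e^{2s}$.

(iii) If $M\ge sL_s$, then $m_S\le2K'M$. Otherwise $|S|L_{|S|}\le2K'sL_s$. Since $kL_k$ is increasing and $G/s\to\infty$, this forces $|S|\le3K's$. Then $S$ is covered by $\lceil3K'\rceil$ sets of at most $s$ groups.
\end{proof}

The next lemma removes the bound on the signal. As in \cite{CSV,Gao}, the aim is to cancel the dependence on $v_0$ between the numerator and the denominator of the posterior. Here the cancellation must also hold for large sets $S$, on which the design may be singular.

\begin{lemma}\label{lem:integral}
Under \ref{C2}, for every $S\subset\{1,\dots,G\}$,
\[
\int(1+\norm h^2)\,\Gamma^{-10R}\,\gamma_S(v_S)\,dv_S\le We^{CR+\eta m_S/8}.
\]
\end{lemma}

\begin{proof}
Write $u_g=u_g(v)$. List the groups $g\in S$ with $u_g>1$ in decreasing order of $u_g$. Let $T$ be the shortest initial segment with $\mb_T\ge\mb_{S_0}+2$, or the whole list if there is none. Let $u=\max_{g\in S\setminus T}u_g$, with $u=1$ if $T=S$. Then $\mb_T\le5M$, and $u_g\ge u$ on $T$. Moreover, either $u=1$ or $\mb_{T\setminus S_0}\ge\mb_{S_0\setminus T}+2$. In both cases,
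\begin{equation}\label{swap}
u^{\mb_{S_0\setminus T}}\prod_{g\in S_0\cap T}u_g^{\mb_g}\le u^{-2}\prod_{g\in T}u_g^{\mb_g}.
\end{equation}

Split $h=h'+h''$ with $h'=v_T-v_0$ and $h''=v_{S\setminus T}$, and let $N=1+m_S/M$. Then $\norm{h''}^2\le2u^2NM$. The set $S\setminus T$ can be divided into at most $N$ parts with at most $2M$ columns each. By \ref{C2} and the Cauchy--Schwarz inequality, $\norm{Ah''}\le\sqrt{\nu_2N}\norm{h''}$. Since \ref{C2} also applies to $T\cup S_0$, we have $\sqrt{\nu_1}\norm{h'}\le\norm{Ah}+\norm{Ah''}$. Thus
\begin{equation}\label{hbound}
\norm{h'}+\norm{h''}\le Cu\big(\norm{Ah}+N\sqrt M\big).
\end{equation}

Let $u_g'=u_g$ for $g\in T$, and $u_g'=u$ otherwise. The triangle inequality gives
\[
u_g(v_0)\le u_g'\big\{1+\norm{h_g'}/(u\sqrt{\mb_g})\big\}.
\]
We now use Jensen's inequality, the Cauchy--Schwarz inequality, $\mb_{S_0}\le2M\le2R$, and the fact that $(1+x/y)^y$ increases in $y$. With \eqref{hbound}, they give
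\[
\prod_{g\in S_0}\Big(1+\frac{\norm{h_g'}}{u\sqrt{\mb_g}}\Big)^{\mb_g}\le\Big(1+\frac{\norm{h'}}{u\sqrt{2M}}\Big)^{2M}\le(CN)^{2M}\Big(1+\frac{\norm{Ah}}{\sqrt M}\Big)^{2M}\le(CN)^{2M}\Gamma^{2R}.
\]
Together with \eqref{swap}, this yields $\prod_{g\in T}u_g^{-\mb_g}\le Wu^{-2}(CN)^{2M}\Gamma^{2R}$. Also $1+\norm h^2\le Cu^2N^2R\,\Gamma^2$ by \eqref{hbound}. From \eqref{slab} we conclude that
\begin{equation}\label{pointwise}
(1+\norm h^2)\,\Gamma^{-10R}\gamma_T(v_T)\le We^{CR}N^{4M}\Gamma^{-6R}.
\end{equation}

Now split the integral according to the value of $T$. For fixed $v_{S\setminus T}$, there is a point $v^*$ such that $\norm{Ah}\ge\sqrt{\nu_1}\norm{v_T-v^*}$. With $k=m_T$ we have $k+1\le6R$, so
\[
\int\Gamma^{-6R}dv_T\le\int_{\Rb^k}\big(1+\sqrt{\nu_1/R}\,\norm x\big)^{-(k+1)}dx=V_k(R/\nu_1)^{k/2}\le e^{\pi R/\nu_1}.
\]
If $T$ is empty, we simply use $\Gamma\ge1$. The density of the remaining groups integrates to one. Since $|T|\le3M$, the number of possible sets $T\subset S$ is at most $(16/\eta)^{3M}(1+\eta/16)^{|S|}$. This number and $N^{4M}$ are each at most $e^{CM+\eta m_S/16}$, so \eqref{pointwise} gives the result.
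\end{proof}

The exact constants come from a calculation for a single group. In the next lemma, $v_0$ and $\xi$ are arbitrary vectors in $\Rb^m$.

\begin{lemma}\label{lem:one}
Let $0<t\le1/8$, $j\in\{1,2\}$ and $\rho,\Delta\ge0$, and suppose that $\log(1/\theta)\le I_m(\rho)+\Delta$. On pairs $(v,\tau)$, define the measure $F=\delta_{(0,0)}+\theta\,\N(dv;0,\tau I_m)H_m(d\tau)$ and the function $\ell=\norm{v-v_0}^2-(2-j)m\tau/(1+\tau)$. Put
\[
Z(t)=\int\exp\Big\{\ip{\xi}{v-v_0}-\tfrac12\norm{v-v_0}^2+\tfrac t2\ell\Big\}\,dF.
\]
Let $z=\ip\xi{v_0}/\norm{v_0}$, with $z=0$ if $v_0=0$, and let $\Xi=\sqrt m+z^2+|\norm\xi^2-m|$. Then
\[
2\log\frac{Z(t)}{Z(0)}\le t\big\{(1+14t)\max(jm,\rho)+8\Delta\big\}+C_t\Xi,
\]
where $C_t$ depends only on $t$ and the range of $b$.
\end{lemma}

\begin{proof}
Write $Z=Z^{\rm sp}+\theta Z^{\rm sl}$ for the contributions of the two parts of $F$. Put
\[
r=\norm{v_0}^2,\qquad D=1+r/m,\qquad y=\tau/(1+\tau),\qquad q=D/(1+\tau).
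\]
For $a\in[1/2,1]$ and $\tau\ge0$, Gaussian integration gives
\begin{equation}\label{gauss}
2\log\int e^{\ip\xi{v-v_0}-a\norm{v-v_0}^2/2}\,\N(dv;0,\tau I_m)=\frac{\tau\norm\xi^2-2z\sqrt r-ar}{1+a\tau}-m\log(1+a\tau).
\end{equation}
In \eqref{gauss}, we may replace $\norm\xi^2$ by $m$ and bound $|2z\sqrt r|$ by $t^2r$, at an additive cost of $C_t\Xi$. We also use the identities
\begin{align}
my-\frac r{1+\tau}-m\log(1+\tau)&=-m\log D-m(q-1-\log q),\label{id1}\\
my^2+\frac{r(1-y)}{1+\tau}&=m\{y+(1-y)(q-1)\}\le m+m(q-2)_+.\label{id2}
\end{align}

\emph{Upper bound for $Z^{\rm sl}(t)$.} Take $a=1-t$, so that $1+a\tau=(1+\tau)(1-ty)$. We have
\[
\frac y{1-ty}\le y+ty^2+2t^2,\qquad -\log(1-ty)\le ty+t^2,\qquad \frac{1-t-t^2}{1-ty}\ge1-t(1-y)-3t^2.
\]
By \eqref{id1} and \eqref{id2}, the right side of \eqref{gauss} minus $t(2-j)my$ is at most
\[
-m\log D-m(q-1-\log q)+tjm+9t^2m+(t+3t^2)m(q-2)_++C_t\Xi.
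\]
Since $q-1-\log q\ge(q-2)_+/2$ and $t+3t^2\le1/4$, the terms involving $q$ sum to at most $-(q-2)_+/4$. Next, $e^{-(q-2)_+/8}\le8\min(1,1/q)$, and $H_m(\tau>x)=\Prob(\lambda<\chi_{m+1}/\sqrt x)\le b\sqrt{(m+1)/x}$. Hence
\[
\int e^{-(q-2)_+/8}dH_m\le\frac8D+8\int_0^1H_m(\tau>Dx)\,dx\le C\sqrt{m/D}.
\]
This proves
\begin{equation}\label{slabup}
2\log Z^{\rm sl}(t)\le-(m+1)\log D+tjm+9t^2m+C_t\Xi.
\end{equation}

\emph{Lower bound for $Z^{\rm sl}(0)$.} Restrict to $(1+t)D\le1+\tau\le(1+2t)D$. There $q\le1$ and $q-1-\log q\le(1-q)^2/q\le4t^2$. So \eqref{gauss} with $a=1$ is at least $-m\log D-5t^2m-C_t\Xi$.

This range of $\tau$ has length $tD$ and lies in $[tD,2D]$. The event $1\le\chi_{m+1}\le2\sqrt{m+1}$ has probability at least $1/3$. On this event, the range corresponds to an interval of values of $\lambda$ that has length at least $t/(6\sqrt D)$ and lies below $2\sqrt{(m+1)/t}$. Its $H_m$-mass is therefore at least $D^{-1/2}e^{-C_t\sqrt m}$, and
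\begin{equation}\label{slablow}
2\log Z^{\rm sl}(0)\ge-(m+1)\log D-5t^2m-C_t\Xi.
\end{equation}
From \eqref{slabup} and \eqref{slablow}, $2\log\{\theta Z^{\rm sl}(t)/Z(0)\}\le tjm+14t^2m+C_t\Xi$.

\emph{The spike.} Let $\bar\rho=\max(m,\rho)$. If $r\le\bar\rho+8\Delta$, then
\[
2\log\{Z^{\rm sp}(t)/Z(0)\}\le2\log\{Z^{\rm sp}(t)/Z^{\rm sp}(0)\}=tr\le t(\bar\rho+8\Delta).
\]
If $r>\bar\rho+8\Delta$, we compare with the slab. Use \eqref{gauss} with $\tau=0$, the bound \eqref{slablow}, and $\log D\le t^2r+C_t$. This gives
\[
2\log\{Z^{\rm sp}(t)/Z(0)\}\le(t+2t^2)r-2I_m(r)+2I_m(\rho)+2\Delta+5t^2m+C_t\Xi.
\]
By \eqref{Ifacts}, $2I_m(r)-2I_m(\rho)\ge(r-\bar\rho)/2$, while $2\Delta\le(r-\bar\rho)/4$. The right side is thus at most $(t+7t^2)\bar\rho+C_t\Xi$. Adding the spike and slab contributions costs $2\log2$, which is absorbed in $C_t\Xi$.
\end{proof}

The last lemma applies to an arbitrary prior. Let $\phi_a$ denote the $\N(0,aI_k)$ density.

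\begin{lemma}\label{lem:spread}
Fix $\alpha\in(0,1/4)$, and let $k\le n$ with $k\to\infty$. Let $F$ be a nonzero finite measure on pairs $(\mu,\sigma^2)\in\Rb^k\times[1-\alpha,1+\alpha]$. Let $F(\cdot\mid y)$ be the probability measure proportional to $\phi_{\sigma^2}(y-\mu)\,dF$. If $y\sim\N(0,n^2I_k)$, then, uniformly in $F$,
\[
\E\,F\big(\norm{\mu-y}^2\le(1-2\alpha)k\mid y\big)\le\tfrac12+o(1).
\]
\end{lemma}

\begin{proof}
Let $f(y)=\int\phi_{\sigma^2}(y-\mu)\,dF$ and $f_-(y)=\int\phi_{\sigma^2-\alpha}(y-\mu)\,dF$, so that $f=f_-*\phi_\alpha$. If $\norm{\mu-y}^2\le(1-2\alpha)k$, then $\norm{\mu-y}^2\le(\sigma^2-\alpha)k$, and
\[
\log\frac{\phi_{\sigma^2-\alpha}(y-\mu)}{\phi_{\sigma^2}(y-\mu)}\ge\frac k2\Big\{-\log\Big(1-\frac\alpha{\sigma^2}\Big)-\frac\alpha{\sigma^2}\Big\}\ge\frac{k\alpha^2}9.
\]
The posterior probability in the lemma is therefore at most $e^{-k\alpha^2/9}f_-(y)/f(y)$.

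Write $y=y'+\sqrt\alpha Z$, where $y'\sim\N(0,(n^2-\alpha)I_k)$ and $Z\sim\N(0,I_k)$ are independent. The total variation distance between the laws of $(y,y')$ and $(y',y)$ is
\[
\frac12\iint\phi_\alpha(z)\,|\phi_{n^2-\alpha}(x)-\phi_{n^2-\alpha}(x+z)|\,dx\,dz\le\sqrt{\frac{\alpha k}{n^2-\alpha}}\to0.
\]
Hence $\Prob\{f(y')>f(y)\}\le\frac12+o(1)$. Moreover, $\E\{f_-(y)\mid y'\}=f(y')$. By Markov's inequality, $f_-(y)\le e^{k\alpha^2/18}f(y')$ with probability tending to one. So, with probability at least $\frac12-o(1)$, the posterior probability is at most $e^{-k\alpha^2/18}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\mathcal E=\mathcal E_{KR}$ and $\mu=Ah+A\zeta$. The likelihood ratio with respect to the truth is
\[
\Lambda=\sigma^{-n}\exp\big\{-\norm{\varepsilon-\mu}^2/(2\sigma^2)+\norm\varepsilon^2/2\big\}.
\]

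\medskip\noindent\textbf{Part I: The denominator.}
Consider the parameters with $S=S_0$, $\norm{h_g}^2\le\mb_g$ for $g\in S_0$, $|\zeta|\le n^{-1/2}$, and $1\le\sigma^2\le1+1/n$. For these, $u_g(v)\le2u_g(v_0)$ on $S_0$. Their prior mass is at least $We^{-CR}$, by Lemma \ref{lem:weights}(i), \eqref{spike}, \eqref{slab} and $\log n=O(R)$. On $\mathcal E$ they satisfy $\log\Lambda\ge-\frac12+\ip\varepsilon\mu-\frac12\norm\mu^2\ge-CR$. Thus
\begin{equation}\label{denominator}
\int\Lambda\,d\Pi\ge We^{-CR}\quad\text{on }\mathcal E.
\end{equation}

\medskip\noindent\textbf{Part II: The numerator.}
Let $P^*=\E_0(1_{\mathcal E}\Lambda)=\Prob(\mu+\sigma\varepsilon'\in\mathcal E)$, where $\varepsilon'\sim\N(0,I_n)$. We claim that, for all parameter values,
\begin{equation}\label{test}
P^*\le\Gamma^{-11R}\exp\big\{CR+\eta c(S)/8+C\sqrt R\,|\zeta|\big\}.
\end{equation}
We may assume that $Ah\ne0$.

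Suppose first that $\sigma\le30$. The vector $Ah$ lies in the range of $A_{S\cup S_0}$. Projecting onto its direction shows that $\mu+\sigma\varepsilon'\in\mathcal E$ implies
\[
\norm{Ah}-\sqrt{\nu_2}\,|\zeta|+\sigma Z\le\{6c(S)+(6+3K)R\}^{1/2}
\]
for a standard normal variable $Z$. Apply the Chernoff bound with parameter $11\sqrt R$. This gives \eqref{test}, because $e^{-11\sqrt R\norm{Ah}}\le\Gamma^{-11R}$ and $11\sqrt{6Rc(S)}\le\eta c(S)/8+CR$.

Suppose next that $\sigma>30$, and put $y=\norm\mu/\sqrt n$. The set $\mathcal E$ lies in the ball of radius $\sqrt{2n}$, whose volume is at most $(4\pi e)^{n/2}$. Bounding the normal density on this ball gives
\[
(P^*)^{1/n}\le\frac{\sqrt{2e}}\sigma\exp\Big\{-\frac{(y-\sqrt2)_+^2}{2\sigma^2}\Big\}\le\min\Big\{\frac1{12},\frac{\sqrt2}{(y-\sqrt2)_+}\Big\}\le\min\Big\{\frac1{12},\frac4{1+y}\Big\}.
\]
Hence $P^*\le\{3(1+y)\}^{-n/2}$. Now $\Gamma\le\sqrt{n/R}\,(1+y)e^{\sqrt{\nu_2/R}\,|\zeta|}$. Since $R=o(n)$, we have $11R\le n/2$ and $(n/R)^{11R/2}=e^{o(n)}$. So \eqref{test} holds in this case too.

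Combine \eqref{denominator} and \eqref{test} by Fubini's theorem. Integrate over $v_S$ with Lemma \ref{lem:integral}, over $\zeta$ with \eqref{spike}, and over $S$ with Lemma \ref{lem:weights}(i). The factor $W$ cancels, and we obtain
\begin{equation}\label{moment}
\E_0\Big[1_{\mathcal E}\int(1+\norm h^2)\,\Gamma^Re^{\eta c(S)/4+n^2|\zeta|/2}\,d\Pi(\cdot\mid Y)\Big]\le e^{CR}.
\end{equation}

\medskip\noindent\textbf{Part III: The coefficients.}
For a constant $K'\ge100$, let
\[
\mathcal H=\{c(S)\le K'R,\ \norm{Ah}^2\le K'R\},\qquad \mathcal F_0=\mathcal H\cap\{|\zeta|\le n^{-1/2}\}.
\]
Put $\Omega=1+\norm{v-v_0}^2+\norm{A(v-v_0)}^2$, and note that $\Omega\le CR(1+\norm h^2)\Gamma^2e^{2|\zeta|}$. Outside $\mathcal F_0$,
\[
\Gamma^{R/2}e^{\eta c(S)/4+n^2|\zeta|/4}\ge\min\big\{(K')^{R/4},\ e^{\eta K'R/4},\ e^{n^{3/2}/4}\big\}.
\]
For $K'$ large enough, \eqref{moment} therefore gives
\begin{equation}\label{tail}
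\E_0\Big[1_{\mathcal E}\int_{\mathcal F_0^c}\Omega\,d\Pi(\cdot\mid Y)\Big]\le e^{-KR}.
\end{equation}
On $\mathcal F_0$ we have $m_S\le CM$ by Lemma \ref{lem:weights}(iii). So \ref{C2} applies to $S\cup S_0$, and $\Omega\le CR$ there. With \eqref{noise}, this proves \eqref{rate}.

\medskip\noindent\textbf{Part IV: The variance.}
By conjugacy, a posterior draw satisfies $\sigma^2=(2d_0/\sigma_0^2+\norm{\varepsilon-\mu}^2)/U$, where $U\sim\chi^2_{n+2c_0}$ is independent of $(Y,S,v)$. On $\mathcal E$ and $\mathcal F_0$,
\[
|\ip\varepsilon\mu|\le\norm{P_{S\cup S_0}\varepsilon}\norm{Ah}+\norm\varepsilon\norm{A\zeta}\le CR,\qquad \norm\mu^2\le CR.
\]
Hence $\sigma^2=(\norm\varepsilon^2/U)\{1+O(R/n)\}$. Let $u=3\sqrt{x_n/n}$. Apply the Chernoff bound with parameter $u/4$ to $\norm\varepsilon^2-(1+u)U$ and to $(1-u)U-\norm\varepsilon^2$. This gives
\[
\Prob\big(|\norm\varepsilon^2/U-1|>u\big)\le2\exp\{-nu^2/8+O(u+nu^3)\}\le2e^{-x_n},
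\]
and \eqref{varrate} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $K=1$ in the previous proof, and let $\mathcal F=\mathcal F_0\cap\{|\sigma^2-1|\le\sqrt{R/n}\}$. Write $\E^Y$ for posterior expectation. By \eqref{tail}, \eqref{varrate} with $x_n=\sqrt R$, and the bound $\Omega\le CR$ on $\mathcal F_0$,
\begin{equation}\label{local}
\Pi(\mathcal F^c\mid Y)=o_P(1),\qquad \E^Y(\Omega1_{\mathcal F^c})=o_P(R).
\end{equation}
In particular, the posterior has a finite second moment with probability tending to one. Put $\xi=A^T\varepsilon$, $t=\eta/16$, and
\[
\ell_j=\norm h^2-(2-j)\sum_{g\in S\cap S_0}\frac{m_g\tau_g}{1+\tau_g},\qquad j=1,2.
\]

\medskip\noindent\textbf{Part I: A comparison measure.}
On triples $(S,v_S,\tau_S)$ with $c(S)\le K'R$, define
\[
dQ=w(S)\,e^{\ip\xi h-\norm h^2/2}\prod_{g\in S}\N(dv_g;0,\tau_gI_{m_g})H_{m_g}(d\tau_g),
\]
and let $|Q|$ be its total mass. Let $Z_g$ be the function in Lemma \ref{lem:one} for $m_g$, $v_{0g}$, $\xi_g$ and $\theta=\theta_g(s)$. Write $S=U\cup T$ with $U\subset S_0$ and $T\subset S_0^c$. Since $|T|\le K'R$ and $s=o(R)$, Lemma \ref{lem:weights}(ii) gives
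\begin{equation}\label{factor}
|Q|\ge e^{-s}\prod_{g\in S_0}Z_g(0),\qquad \int e^{t\ell_j/2}\,dQ\le e^{o(R)}\,\Sigma\prod_{g\in S_0}Z_g(t),
\end{equation}
where
\[
\Sigma=\sum_{T\subset S_0^c:\ c(T)\le K'R}w(T)\int e^{\ip{\xi_T}{v_T}-(1-t)\norm{v_T}^2/2}\,\gamma_T(v_T)\,dv_T.
\]

We first bound $\Sigma$. The exponent in its integrand is at most
\[
t\norm{\xi_T}^2+\big\{(1-2t)\ip{\xi_T}{v_T}-(1-3t)\norm{v_T}^2/2\big\}.
\]
By Lemma \ref{lem:weights}(iii), \ref{C3} applies to every $T$ in the sum. For large $n$ we have $(1-2t)^2\nu_2\le1-3t$, so the exponential of the term in braces has expectation at most one. On $\mathcal E_{\sqrt R}$, and once $\nu_2\le4/3$, we have $t\norm{\xi_T}^2\le t\nu_2\norm{P_T\varepsilon}^2\le\eta c(T)/2+\sqrt R$. Lemma \ref{lem:weights}(i) then gives $\E_0(1_{\mathcal E_{\sqrt R}}\Sigma)\le2e^{\sqrt R}$. Hence $\log\Sigma\le o_P(R)$.

We next treat the groups in $S_0$. The group with index $G_g$ has size $m_g$, so \eqref{radii} gives $\{\log(G_g/s)\}_+\le I_{m_g}(\rho)$. Lemma \ref{lem:one} therefore applies with
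\[
\Delta_g=\log(4/\eta)+\eta\{m_g+\log(eG/s)\},\qquad \sum_{g\in S_0}\Delta_g\le\eta R+o(R).
\]
Since $\xi_g\sim\N(0,A_g^TA_g)$, the remainders in that lemma satisfy
\[
\sum_{g\in S_0}\E_0\Xi_g\le\delta_nM+C\sqrt{sM}=o(R).
\]
Also $\sum_{g\in S_0}\max(jm_g,\rho)\le R_j$. By \eqref{factor} and Lemma \ref{lem:rho},
\[
\frac2t\log\frac{\int e^{t\ell_j/2}dQ}{|Q|}\le(1+\eta)R_j+8\eta R+o_P(R)\le(1+13\eta)R_j+o_P(R).
\]
Markov's inequality now shows that, with probability tending to one,
\begin{equation}\label{Qtail}
Q\{\ell_j>(1+14\eta)R_j\}\le e^{-t\eta R_j/4}|Q|,\qquad j=1,2.
\end{equation}
On the support of $Q$ and outside $\mathcal H$, we have $\ell_2=\norm h^2>K'R/\nu_2\ge15R_2$. So \eqref{Qtail} also gives $Q(\mathcal H)\ge|Q|/2$.

\medskip\noindent\textbf{Part II: The posterior radius.}
We have
\[
\log\Lambda=-n\log\sigma+\tfrac12(1-\sigma^{-2})\norm\varepsilon^2+\sigma^{-2}\big\{\ip\varepsilon\mu-\tfrac12\norm\mu^2\big\}.
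\]
On $\mathcal E_R$, the last term equals $\ip\xi h-\norm h^2/2+o(R)$, uniformly over $\mathcal F$. Indeed, the term in braces is $O(R)$, $\sigma^2\to1$, the spike contributes $O(1)$, and $|\norm{Ah}^2-\norm h^2|\le C\delta_nR$.

In a ratio of two integrals over $\mathcal F$, the integral over $\sigma^2$ therefore cancels up to a factor $e^{o(R)}$. The integral over $\zeta$ lies in $[1/2,1]$ by \eqref{spike}. So for every event $\mathcal A$ determined by $(S,v_S,\tau_S)$,
\[
\Pi(\mathcal A\cap\mathcal F\mid Y)\le\frac{\Pi(\mathcal A\cap\mathcal F\mid Y)}{\Pi(\mathcal F\mid Y)}\le e^{o(R)}\frac{Q(\mathcal A)}{Q(\mathcal H)}.
\]
The exponential bound \eqref{Qtail} absorbs the factor $e^{o(R)}$. With \eqref{local}, we get
\begin{equation}\label{elltail}
\Pi\{\ell_j>(1+14\eta)R_j\mid Y\}=o_P(1),\qquad j=1,2.
\end{equation}
On $\mathcal F$ we have $\mathcal L(\bb)=\ell_2+o(R)$, so \eqref{sharppost} follows.

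\medskip\noindent\textbf{Part III: The posterior mean.}
Let $\widehat v=\E^Yv$. Then
\[
\norm{\widehat v-v_0}^2=\E^Y\norm{v-v_0}^2-\sum_g\operatorname{tr}\operatorname{Cov}(v_g\mid Y).
\]
Given $Y$, $S$, $\tau_S$, $\sigma^2$ and the other groups, a group $g\in S$ is Gaussian with covariance $(A_g^TA_g/\sigma^2+\tau_g^{-1}I)^{-1}$. When $|\sigma^2-1|\le\sqrt{R/n}$, the trace of this matrix is at least $(1-o(1))m_g\tau_g/(1+\tau_g)$. Apply the law of total variance to each $g\in S_0$. Using \eqref{local}, \eqref{elltail} and $\ell_1\le CR$ on $\mathcal F$, we obtain
\[
\norm{\widehat v-v_0}^2\le\E^Y(\ell_11_{\mathcal F})+o_P(R)\le(1+14\eta)R_1+o_P(R).
\]

For prediction, let $\bar h=\E^Y(h1_{\mathcal F})$. By \eqref{local} and Jensen's inequality, both $\widehat v-v_0-\bar h$ and its image under $A$ have norm $o_P(\sqrt R)$. If $h$ and $h^*$ come from two points of $\mathcal F$, then \ref{C3} gives $|\ip{Ah}{Ah^*}-\ip h{h^*}|\le C\delta_nR$. Averaging over two independent posterior draws yields $\norm{A\bar h}^2=\norm{\bar h}^2+o(R)$. Hence $\norm{A(\widehat v-v_0)}^2=\norm{\widehat v-v_0}^2+o_P(R)$, which proves \eqref{sharpmean}.
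\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We draw $v_0$ at random from $\mathcal B_s$ and bound the supremum from below by the average. Let $\widehat\mu$ be any randomized estimator of $Av_0$. In part (b) it will be $Av$ for a posterior draw $(v,\sigma^2)$. We use Kirszbraun's theorem \cite{Kirszbraun}: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

\medskip\noindent\textbf{Part I: The law of the truth.}
Take $j=1$ for (a) and $j=2$ for (b). Let
\[
B=\{g\le s:jm_g>\rho\},\qquad k=m_B,\qquad s'=s-|B|,
\]
so that $R_j=jk+s'\rho$. By Lemma \ref{lem:rho}, $\rho\to\infty$. Hence $k\to\infty$ whenever $B$ is nonempty. Put $\widetilde A=(I-P_B)A$. By \ref{C3},
\begin{equation}\label{Atilde}
\nu_1\norm x^2\le\norm{\widetilde Ax}^2\le\nu_2\norm x^2
\end{equation}
for every $x$ supported on at most $2s$ groups outside $B$.

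If $s'=0$, set $x_0=0$. Otherwise, let $g^*$ attain the maximum in \eqref{radii}, and put $m=m_{g^*}$. Then $m\le m_s\le\rho$, so
\[
\log(g^*/s)=I_m(\rho)\ge I_\rho(\rho)\ge\rho/7.
\]
Choose $s'$ disjoint blocks of $N=\lfloor g^*/s\rfloor-1$ groups each from $\{s+1,\dots,g^*\}$. Then $N\sim e^{I_m(\rho)}$, and all of these groups have size at least $m$.

As in the independent blocks prior \cite{Johnstone,SuCandes}, let $x_0$ have one nonzero group in each block, chosen uniformly and independently. Put $r=(1-\alpha)\rho$ and $\tau=r/m$. The first $m$ coordinates of a chosen group are drawn from $\N(0,\tau I_m)$, conditioned to have squared norm in $[(1-\alpha)r,r]$. Its other coordinates are zero. The conditioning event has probability $\Prob(1-\alpha\le\chi^2_m/m\le1)$. This is positive for each $m$ and tends to $1/2$, so it is at least some $c_\alpha>0$.

Identify the range of $A_B$ with $\Rb^k$, and draw $\mu_0\sim\N(0,(n^2-1)I_k)$ independently of $x_0$. Let $v_0$ agree with $x_0$ outside $B$, and choose its groups in $B$ so that $P_BAv_0=\mu_0$. Then $v_0\in\mathcal B_s$, and the data split into two independent experiments:
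\[
y=P_BY=\mu_0+P_B\varepsilon\sim\N(0,n^2I_k),\qquad Y^\perp=\widetilde Ax_0+(I-P_B)\varepsilon.
\]
The loss splits in the same way:
\begin{equation}\label{split}
\norm{\widehat\mu-Av_0}^2=\norm{P_B\widehat\mu-\mu_0}^2+\norm{(I-P_B)\widehat\mu-\widetilde Ax_0}^2.
\end{equation}

\medskip\noindent\textbf{Part II: The hidden groups.}
Suppose that $s'\ge1$. By \eqref{Atilde}, the map $\widetilde Ax\mapsto x$ is $\nu_1^{-1/2}$-Lipschitz as $x$ ranges over the possible values of $x_0$. Extend it to $\Rb^n$, and let $\widehat x$ be the image of $(I-P_B)\widehat\mu$. The second term of \eqref{split} is then at least $\nu_1\norm{\widehat x-x_0}^2$.

Fix a block, and let $J$ be its nonzero group. Form a list of the $l=\lceil1/\alpha\rceil$ groups of the block with the largest values of $\norm{\widehat x_g}$. Suppose that $J$ is not listed, and put $a=\norm{\widehat x_J}$. The squared error in the block is then at least
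\[
la^2+(\norm{x_{0J}}-a)^2\ge\frac l{l+1}\norm{x_{0J}}^2\ge(1-\alpha)^3\rho.
\]

We show that $J$ is listed with probability $o(1)$. Condition on $y$, on the randomization and on the other blocks, and subtract the contribution of those blocks from $Y^\perp$. Let $\Prob_g$ be the law of what remains when $J=g$, and let $\Prob_*$ be the law of the noise alone. Let $U_g$ be the squared norm of its projection onto the span of the first $m$ columns of $\widetilde A_g$. The signal density is at most $c_\alpha^{-1}$ times the $\N(0,\tau I_m)$ density. By \eqref{Atilde},
\[
\frac{d\Prob_g}{d\Prob_*}\le c_\alpha^{-1}(1+\tau\nu_1)^{-m/2}\exp\Big\{\frac{\tau\nu_2\,U_g}{2(1+\tau\nu_2)}\Big\}.
\]
Under $\Prob_g$, and given the signal, $U_g$ is noncentral chi-square. Its mean is at most $m(1+\tau\nu_2)$, which tends to infinity, and its variance is at most four times its mean. Hence $U_g\le(1+o_P(1))m(1+\tau\nu_2)$. Also, $m\log(1+\tau\nu_1)\ge m\log(1+\tau)-\delta_nr$. Uniformly in $g$, we therefore have under $\Prob_g$ that
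\[
\log\frac{d\Prob_g}{d\Prob_*}\le I_m(r)+o_P(\rho)\le I_m(\rho)-\alpha\rho/7+o_P(\rho).
\]
The second step uses $I_m(r)\le(1-\alpha)I_m(\rho)$, which holds by convexity. It follows that
\[
\frac1N\sum_g\Prob_g(g\text{ is listed})\le o(1)+\frac{e^{I_m(\rho)-\alpha\rho/8}}N\sum_g\Prob_*(g\text{ is listed})=o(1),
\]
because the last sum equals $l$. By Markov's inequality, the nonzero group is listed in only a fraction $o_P(1)$ of the blocks. Thus
\begin{equation}\label{hidden}
\norm{(I-P_B)\widehat\mu-\widetilde Ax_0}^2\ge(1-o_P(1))(1-\alpha)^3s'\rho.
\end{equation}

\medskip\noindent\textbf{Part III: The large groups.}
Suppose that $B$ is nonempty. Given the data and $\widehat\mu$, the vector $\mu_0$ has law $\N((1-n^{-2})y,(1-n^{-2})I_k)$. Moreover, $\norm y/n^2=o_P(1)$. Chebyshev's inequality for the noncentral chi-square distribution gives
\begin{equation}\label{large}
\norm{P_B\widehat\mu-\mu_0}^2=(1+o_P(1))\big\{k+\norm{P_B\widehat\mu-y}^2\big\}.
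\end{equation}

\medskip\noindent\textbf{Part IV: Conclusion.}
For $j=1$, \eqref{split}--\eqref{large} give $\norm{\widehat\mu-Av_0}^2\ge(1-o_P(1))(1-\alpha)^3R_1$. Since $(1-\alpha)^3>1-4\alpha$, this proves (a) for prediction. For estimation, extend the restriction of $A$ to $\mathcal B_s$ to a $\sqrt{\nu_2}$-Lipschitz map $\Phi$ on $\Rb^p$. Every estimator $\widetilde v$ satisfies $\nu_2\norm{\widetilde v-v_0}^2\ge\norm{\Phi(\widetilde v)-Av_0}^2$, and we take $\widehat\mu=\Phi(\widetilde v)$.

Now let $j=2$ and $\widehat\mu=Av$. If $B$ is empty, \eqref{hidden} proves (b). Otherwise, condition on $Y^\perp$, which is independent of $y$. Restrict the prior to $|\sigma^2-1|\le\alpha$, and multiply it by the likelihood of $Y^\perp$. Let $F$ be the image of this finite measure under $(v,\sigma^2)\mapsto(P_BAv,\sigma^2)$. If $F=0$, then (b) is trivial. If not, $F(\cdot\mid y)$ is the posterior law of $(P_BAv,\sigma^2)$ given $|\sigma^2-1|\le\alpha$.

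By Lemma \ref{lem:spread}, with probability at least $\frac12-o(1)$, either $|\sigma^2-1|>\alpha$ or $\norm{P_B\widehat\mu-y}^2>(1-2\alpha)k$. In the second case, \eqref{split}--\eqref{large} give
\[
\norm{Av-Av_0}^2\ge(1-o_P(1))\big\{2(1-\alpha)k+(1-\alpha)^3s'\rho\big\}\ge(1-o_P(1))(1-\alpha)^3R_2.
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:old}]
We compare prior masses, as in \cite{Castillo}, and work in the original units. Let $\bb_0$ have $s$ nonzero groups, each of norm $a$, where $a^2=\sigma_0^2\omega/(5\nu_2n)\to0$. The ball in the proposition is $\{\norm{\bb-\bb_0}^2\le sa^2/8\}$. On this ball, at least $s/2$ of these groups satisfy $a/2\le\norm{\bb_g}\le1$.

Under $\bm\Psi(\cdot\mid\lambda)$, the variable $\lambda\norm{\bb_g}$ is gamma with shape $m$ and unit rate. If $\theta\le1/G$, then $\lambda_0\ge n-1$. A given group then satisfies $a/2\le\norm{\bb_g}\le1$ with probability at most
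\[
2^me^{-(n-1)a/4}+\lambda_1^m/G\le e^{-\omega/2},
\]
where we used $na/\omega\to\infty$. Also $\Pi(\theta>1/G)\le e^{-n}$. The ball therefore has prior mass at most $e^{-n}+2^se^{-s\omega/4}\le e^{-s\omega/5}$. This mass equals the expectation of the integral of the likelihood ratio $\Lambda$ over the ball.

With prior probability at least $1/3$, we have $\theta\le G^{-2}$, all groups come from the spike, and $\sum_g\norm{\bb_g}\le4m/G$. In that case $\norm{\Xb\bb}^2\le16\nu_2m^2/n=o(\omega)$. Requiring also that $1\le\sigma^2/\sigma_0^2\le1+1/n$ costs a factor of order $1/n$, which is $e^{-o(s\omega)}$ because $sm\to\infty$. Jensen's inequality on this set, together with $\norm{\Xb\bb_0}^2\le\sigma_0^2s\omega/5$, gives
\[
\log\int\Lambda\,d\Pi\ge-s\omega/10-o_P(s\omega).
\]
The result follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gam}]
Here $M=sd$ and $snd^{-2\kappa}\asymp sd$, so $\norm{\bm\delta}^2\le C_0\sigma_0^2R$ for some constant $C_0$. Let $\E_0$ refer to the model without the bias $\bm\delta$. The likelihood ratio of the true model with respect to this one has second moment $e^{\norm{\bm\delta}^2/\sigma_0^2}$. By the Cauchy--Schwarz inequality and \eqref{rate} with $K=C_0+1$,
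\[
\E_{f_0}\Pi\big(\mathcal L(\bb)>CR\mid\Yb\big)\le\big(e^{C_0R}\cdot3e^{-KR}\big)^{1/2}\to0.
\]
If $\mathcal L(\bb)\le CR$, then $n\norm{f-f_0}_n^2\le2\norm{\widetilde\Xb(\bb-\bb_0)}^2+2\norm{\bm\delta}^2=O(R)$. Finally, $R/n\asymp s\log(eG/s)/n+sn^{-2\kappa/(2\kappa+1)}$.
\end{proof}

\end{document}
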